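# Service Scheduling with Fixed Waiting Costs: A Short Proof of the Optimal Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit a slotted service system that starts empty and receives equal-sized requests as a Bernoulli process. Each request must be completed within two slots, the service cost is quadratic, and any deferral costs a fixed amount. Burra, Singh and Kuri showed that an affine deferral rule is optimal when this amount is below an explicit threshold, and that never deferring is optimal otherwise. Their proof follows discontinuous piecewise linear policies through value iteration. We prove the whole theorem by completing one square and summing. The argument also gives the optimal average cost. We then recover their theorem on a symmetric Nash equilibrium for selfish agents, using a second square and, for large waiting costs, a fixed point argument.

*Keywords:* Service scheduling, Fixed waiting cost, Bellman inequality

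## 1. Introduction

Processors, data centres and charging stations pay convex costs for the work they do in a slot. They can therefore save by moving work to a later slot, provided that the saving exceeds the penalty for the delay.

Burra, Singh and Kuri [1] analyze this trade-off for equal-sized Bernoulli requests, two-slot deadlines and a penalty that does not depend on the amount deferred. Such a penalty makes the problem nonconvex, and the optimal policy can have jumps. Yet their main theorem has a simple conclusion: starting from an empty system, it is optimal either to split every request by one affine rule or to split none.

We show that one quadratic function certifies both alternatives. It gives a lower bound on the cost of every policy. The affine rule attains this bound when the penalty is small, and never deferring attains it when the penalty is large. The jumps do not enter the argument.

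### 1.1. Related work

The theorem is due to [1, Theorem 3.1], and we know of no other proof. (Our numbering and comparisons refer to the arXiv version.) In [1], the authors use renewal theory to pass to a stochastic shortest path problem. They solve a one-step problem by cases (Lemma 3.2), establish monotone convergence of two coefficient sequences (Lemma 3.3), and derive the piecewise linear form of the optimal policy (Proposition 3.1). They then treat special parameter ranges (Proposition 3.2) and bound the optimal policy by an approximate one through value iteration (Proposition 3.3). The same authors study linear waiting costs in [2, 3] and quadratic waiting costs in [4].

Up to a constant, our quadratic function is the cost function of the auxiliary problem in [1, Section 3.2], in which every request pays the penalty. It is also the starting point of the iteration in [1, Proposition 3.2(b)], so our treatment of small penalties is close to theirs. Our observation is that the same function settles large penalties, which account for most of their proof.

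The tools are standard. Completing squares is a classical method in linear quadratic control [5]. Lower bounds from Bellman inequalities are developed in [6], and the related rotation of stage costs appears in [7]. The existence argument that we use for the game follows the approach through monotone strategies developed for bequest games [8, 9].

### 1.2. Our Contribution

1. We prove [1, Theorem 3.1] for all parameter values, for both the shortest path cost and the time-average cost. The proof uses one algebraic identity and telescoping sums. It needs none of the intermediate results listed above and no convergence theorem of dynamic programming.
2. We give a separate proof of the equilibrium result [1, Theorem 4.1]. As in [1], it concerns one symmetric equilibrium and does not assert uniqueness.

The proof of the main theorem consists of Section 3 and the expansion in Appendix A.

## 2. System Model

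We use the model of [1], with parameters $p\in(0,1)$, $\psi>0$ and $d>0$.

### 2.1. Service request model

Let $e_1,e_2,\dots$ be i.i.d. Bernoulli$(p)$ variables. A request of size $\psi$ arrives in slot $k$ when $e_k=1$. A part $x_{k+1}\in[0,\psi]$ of it is deferred and must be served in slot $k+1$. We set $x_1=0$, and $x_{k+1}=0$ when $e_k=0$. A policy chooses $x_{k+1}$ without knowing later arrivals. In particular, $x_k$ is independent of $e_k$.

### 2.2. Cost model

A slot costs the square of the work done in it, plus $d$ if a positive amount is deferred. Thus slot $k$ costs

$$
C_k=e_k\left[(\psi+x_k-x_{k+1})^2+d\,\mathbf 1_{\{x_{k+1}>0\}}\right]+(1-e_k)x_k^2 .
$$

Deferring an entire request also costs $d$. This agrees with the model description and the Bellman equation of [1], although the indicator printed in its equation (1) omits that endpoint.

#### 2.2.1. Optimal Scheduling

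The facility minimizes

$$
\limsup_{T\to\infty}\frac1T\sum_{k=1}^T\mathbb E[C_k]. \tag{1}
$$

In [1], optimal actions are defined through a stochastic shortest path problem. It starts in a slot with a request and pending work $x$, and ends with the first slot that has no request. Put

$$
g(x,u)=(\psi+x-u)^2+(1-p)u^2+d\,\mathbf 1_{\{u>0\}},
$$

where $(1-p)u^2$ accounts for serving the deferred amount $u$ if no request follows. The next $n$ slots all have requests with probability $p^n$, so the optimal cost is

$$
J(x)=\inf\Big\{\sum_{n\ge0}p^n g(y_n,y_{n+1}) : y_0=x,\ y_n\in[0,\psi]\Big\}. \tag{2}
$$

Separating the first term gives Bellman's equation $J(x)=\inf_{u\in[0,\psi]}\{g(x,u)+pJ(u)\}$. An *optimal action* $\pi^*(x)$ is a minimizer in this equation. We treat (1) and (2) directly and need no reduction between them.

#### 2.2.2. Equilibrium for Selfish Agents

Suppose that an agent finds pending work $x$ and defers $u$, and that an agent arriving in the next slot would defer $w$. Each unit of service is priced at the total work done in its slot. The first agent's expected cost is then

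$$
c(x,u,w)=(\psi-u)(\psi-u+x)+u\big(u+p(\psi-w)\big)+d\,\mathbf 1_{\{u>0\}}.
$$

A strategy $\pi':[0,\psi]\to[0,\psi]$ is a *symmetric Nash equilibrium* if, for every $x\in[0,\psi]$, the action $\pi'(x)$ minimizes $c(x,u,\pi'(u))$ over $u\in[0,\psi]$.

## 3. Optimal Scheduling

Define

$$
a=\sqrt{1-p},\qquad d^*=\frac{a^2\psi^2}{1+a},\qquad
L(x)=\frac{x+a\psi}{1+a},\qquad V(x)=\frac{ax^2+2\psi x}{1+a}.
$$

Note that $L$ maps $[0,\psi]$ into $(0,\psi]$, so it is a feasible deferral rule. The following identity is the only preparation we need.

**Lemma 3.1.** *For all $x,u\in[0,\psi]$,*

$$
g(x,u)+pV(u)-V(x)=\psi^2-d^*+\Big[(1+a)\big(u-L(x)\big)^2+d\,\mathbf 1_{\{u>0\}}\Big]. \tag{3}
$$

*Proof.* Expand both sides; see Appendix A. ∎

**Theorem 3.1.** *Let $\lambda=\psi^2-d^*+\min\{d,d^*\}$.*

1. *If $d<d^*$, then $\pi^*(x)=L(x)$ is the unique optimal action at every $x\in[0,\psi]$.*
2. *If $d\ge d^*$, then $\pi^*(0)=0$ is an optimal action, and it is the only one at $x=0$ if $d>d^*$. With this action, the initially empty system never defers service.*

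*In each case the resulting policy minimizes the time-average cost (1), and the minimum is $p\lambda$.*

*Proof.* If $u>0$, the bracket in (3) is at least $d$, with equality exactly when $u=L(x)$. If $u=0$, it equals $(x+a\psi)^2/(1+a)$, which is at least $d^*$, with equality exactly when $x=0$. Hence

$$
g(x,u)+pV(u)\ \ge\ V(x)+\lambda, \tag{4}
$$

and equality holds if and only if

$$
\big(d\le d^*\text{ and }u=L(x)\big)\quad\text{or}\quad\big(d\ge d^*\text{ and }x=u=0\big). \tag{5}
$$

*Optimal actions.* Put $W=V+\lambda/(1-p)$, so that (4) reads $g(x,u)\ge W(x)-pW(u)$. Substitute this into (2). Since $W$ is bounded, the sum telescopes and gives $J\ge W$.

If $d<d^*$, the sequence $y_{n+1}=L(y_n)$ gives equality in every term, from any starting point. So $J=W$, and by (5) the only minimizer of $g(x,u)+pJ(u)$ is $L(x)$.

If $d\ge d^*$, the zero sequence gives equality in every term. So $J(0)=W(0)$, and

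$$
g(0,u)+pJ(u)\ \ge\ g(0,u)+pW(u)\ \ge\ J(0).
$$

Both inequalities are equalities at $u=0$. By (5), the second is strict when $u>0$ and $d>d^*$.

*Time-average cost.* Put $h(x)=(1-p)x^2+pV(x)$. Under any policy,

$$
C_k+h(x_{k+1})\ \ge\ e_k\big(V(x_k)+\lambda\big)+(1-e_k)x_k^2 .
$$

Indeed, this is (4) when $e_k=1$, and both sides equal $x_k^2$ when $e_k=0$. Since $e_k$ is independent of $x_k$,

$$
\mathbb E[C_k]\ \ge\ p\lambda+\mathbb E[h(x_k)]-\mathbb E[h(x_{k+1})].
$$

By (5), the stated policies give equality for every $k$. Sum over $k\le T$, divide by $T$, and use the boundedness of $h$. ∎

**Remark 3.1.** The constants of [1] are $\bar a_\infty=a$ and $\bar b_\infty=2p\psi/(1+a)=2(1-a)\psi$. Therefore

$$
L(x)=\frac{x+\psi-\bar b_\infty/2}{1+\bar a_\infty},\qquad
d<d^*\iff\psi>\frac{\sqrt{d(1+\bar a_\infty)}}{\bar a_\infty}.
$$

So Theorem 3.1 contains both parts of [1, Theorem 3.1], including the boundary $d=d^*$. At that boundary, (5) shows that both policies are optimal, and [1] selects the one that does not defer.

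Identity (3) also explains the threshold. Apart from a constant and terms that telescope, a request pays at least $d$ if it defers and at least $d^*$ if it does not. The smaller of these amounts can be achieved for all requests at once.

## 4. Nash Equilibrium

This section is independent of Section 3. An agent who defers nothing pays $\psi(\psi+x)$. Deferring $u$ changes this cost by

$$
\Delta(x,u,w)=c(x,u,w)-\psi(\psi+x)=2u^2-u\big(x+(2-p)\psi+pw\big)+d\,\mathbf 1_{\{u>0\}}. \tag{6}
$$

Define

$$
s=\sqrt{4-2p},\qquad \kappa=1+\frac s2,\qquad M(x)=\frac{x+s\psi}{2+s},\qquad
m=\frac{s\psi}{1+s},\qquad z=\sqrt{d/\kappa}.
$$

The increasing affine map $M$ sends $[0,\psi]$ into $(0,\psi)$ and has fixed point $m$. Let $x_\infty\in\mathbb R$ solve $M(x_\infty)=z$. In the notation of [1], $\tilde a_\infty=1/(2+s)$ and $\tilde b_\infty=s\psi/(2+s)$. Thus $M(x)=\tilde a_\infty x+\tilde b_\infty$, and $x_\infty$ is the threshold defined there.

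### 4.1. An explicit equilibrium

The next statement is [1, Proposition 4.1], whose hypothesis $x_\infty\le m$ is equivalent to $z\le m$. We verify it by completing a square.

**Proposition 4.1.** *If $z\le m$, the following strategy is a symmetric Nash equilibrium:*

$$
\pi'(x)=\begin{cases}0,&x\le x_\infty,\\ M(x),&x>x_\infty.\end{cases}
$$

*Proof.* See Appendix B. ∎

### 4.2. The general case

When $z>m$, we will see that an agent who finds no pending work should not defer, whatever the next agent does. It remains to know that some equilibrium exists, since the definition requires best responses even at states that are never visited.

**Lemma 4.1.** *A symmetric Nash equilibrium exists for all $p\in(0,1)$ and $\psi,d>0$.*

*Proof.* See Appendix C. ∎

**Theorem 4.1.**

1. *If $x_\infty\ge0$, there is a symmetric Nash equilibrium with $\pi'(0)=0$. Under it, the initially empty system never defers service.*
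2. *If $x_\infty<0$, then $\pi'=M$ is a symmetric Nash equilibrium.*

*Proof.* If $z\le m$, both claims follow from Proposition 4.1. Suppose that $z>m$, so that $x_\infty>m>0$. Since $s^2>2$,

$$
(2+s)s^2-(1+s)^2=s(s^2-2)+s^2-1>0,
$$

and hence $d>\kappa m^2>\psi^2/2$. For $u>0$ and $w\le\psi$, equation (6) now gives

$$
\Delta(0,u,w)\ \ge\ 2u^2-2\psi u+d\ \ge\ d-\psi^2/2\ >\ 0 .
$$

So the equilibrium supplied by Lemma 4.1 has $\pi'(0)=0$. ∎

## 5. Comparative Evaluation

The condition $x_\infty<0$ is equivalent to $d<d'$, where

$$
d'=\kappa M(0)^2=\frac{(1-p/2)\,\psi^2}{1+\sqrt{1-p/2}}.
$$

This is the formula for $d^*$ with $p$ replaced by $p/2$. Since $t^2/(1+t)$ increases for $t>0$, we have $d'>d^*$. For $d^*<d<d'$, the facility never defers, whereas every agent defers in the equilibrium of Theorem 4.1. Table 1 evaluates the formulas at the parameters used in the figures of [1].

**Table 1.** Thresholds and optimal average cost for $\psi=2$, $d=1$.

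| $p$ | $d^*$ | $d'$ | Facility defers | Agents defer | $p\lambda$ |
|---|---|---|---|---|---|
| 0.5 | 1.17 | 1.61 | yes | yes | 1.91 |
| 0.7 | 0.78 | 1.44 | no | yes | 2.80 |
| 0.85 | 0.43 | 1.31 | no | yes | 3.40 |

## 6. Conclusion

For equal-sized Bernoulli requests with two-slot deadlines, we derived the optimal scheduling theorem of [1] and the optimal average cost from a single identity (Theorem 3.1). We also recovered the equilibrium theorem (Theorem 4.1). For $d>d^*$, the intermediate propositions of [1] give further information about optimal actions at positive backlogs. We have not reproved them, because the theorem does not need them and an optimally run system that starts empty never reaches those states.

## Appendix A. Proof of Lemma 3.1

Since $1-p=a^2$ and $p=(1-a)(1+a)$,

$$
(1-p)u^2+pV(u)=au^2+2(1-a)\psi u .
$$

Also,

$$
(\psi+x)^2-V(x)=\psi^2+\frac{x^2+2a\psi x}{1+a}=\psi^2-d^*+\frac{(x+a\psi)^2}{1+a}.
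$$

Write $(\psi+x-u)^2=(\psi+x)^2-2u(\psi+x)+u^2$. The left side of (3) becomes

$$
\psi^2-d^*+\left[\frac{(x+a\psi)^2}{1+a}-2u(x+a\psi)+(1+a)u^2\right]+d\,\mathbf 1_{\{u>0\}},
$$

and the bracket here is $(1+a)(u-L(x))^2$. ∎

## Appendix B. Proof of Proposition 4.1

We have $2-p=s^2/2$ and $pM(u)=(1-s/2)(u+s\psi)$. For $u>0$, equation (6) therefore gives $\Delta(x,u,M(u))=\kappa u^2-u(x+s\psi)+d$. Since $x+s\psi=2\kappa M(x)$ and $d=\kappa z^2$,

$$
\Delta(x,u,\pi'(u))=\kappa\big(z^2-M(x)^2\big)+\kappa\big(u-M(x)\big)^2+pu\big(M(u)-\pi'(u)\big).
$$

The last two terms are nonnegative, because $\pi'\le M$.

If $x\le x_\infty$, the first term is also nonnegative. So $u=0$, for which $\Delta=0$, is a best response.

If $x>x_\infty$, the first term is negative. Take $u=M(x)>z$. Since $z\le m$, we have $M(u)>M(z)\ge z$, and so $\pi'(u)=M(u)$. The last two terms then vanish, which makes $M(x)$ a best response. ∎

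## Appendix C. Proof of Lemma 4.1

We use two classical results. By Helly's theorem, a uniformly bounded sequence of nondecreasing functions on an interval has a pointwise convergent subsequence. By Schauder's theorem, a continuous self-map of a nonempty compact convex subset of a Banach space has a fixed point.

Let $K$ be the set of nondecreasing right-continuous maps $\sigma:[0,\psi]\to[0,\psi]$ with $\sigma(\psi)=\psi$. Members that agree almost everywhere are equal, so $K$ is a convex subset of $L^1[0,\psi]$. It is compact by Helly's theorem and bounded convergence. By monotonicity, convergence in $K$ implies convergence at each continuity point of the limit in $(0,\psi)$.

*Best responses.* For $\sigma\in K$, put

$$
f_\sigma(u)=u\big((2-p)\psi+p\sigma(u)-2u\big)-d\,\mathbf 1_{\{u>0\}},\qquad
G_\sigma(x)=\max_{u\in[0,\psi]}\{xu+f_\sigma(u)\}\quad(x\in\mathbb R).
$$

The maximum is attained because $f_\sigma$ is upper semicontinuous. By (6), the maximizers at $x\in[0,\psi]$ are the best responses to $\sigma$.

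The function $G_\sigma$ is convex and continuous, and each maximizer at $x$ is a subgradient there. By upper semicontinuity, a limit of maximizers at points tending to $x$ is a maximizer at $x$. Hence both one-sided derivatives of $G_\sigma$ at $x$ are maximizers. Define $\Phi\sigma\in K$ to equal the right derivative of $G_\sigma$ on $[0,\psi)$ and to equal $\psi$ at $\psi$.

*Continuity of $\Phi$.* Let $\sigma_n\to\sigma$ in $K$. If $u_n\to u$, then $\limsup\sigma_n(u_n)\le\sigma(u)$. This is trivial for $u=\psi$, and otherwise follows by comparison with continuity points just to the right of $u$. Thus $\limsup f_{\sigma_n}(u_n)\le f_\sigma(u)$. Applying this to convergent subsequences of maximizers gives $\limsup G_{\sigma_n}(x)\le G_\sigma(x)$.

Conversely, $f_{\sigma_n}\to f_\sigma$ at $0$, at $\psi$, and at the continuity points of $\sigma$ in $(0,\psi)$. Since $f_\sigma$ is right-continuous on $(0,\psi)$, the supremum of $xu+f_\sigma(u)$ over these points is $G_\sigma(x)$. So $\liminf G_{\sigma_n}(x)\ge G_\sigma(x)$.

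Therefore $G_{\sigma_n}\to G_\sigma$ pointwise. By convexity, the right derivatives converge wherever $G_\sigma$ is differentiable. Bounded convergence gives $\Phi\sigma_n\to\Phi\sigma$ in $L^1$.

*The fixed point.* Schauder's theorem yields $\sigma=\Phi\sigma$, which is a best response to itself at every $x<\psi$. The left limit $\ell=\sigma(\psi-)$ is the left derivative of $G_\sigma$ at $\psi$, so it is a best response to $\sigma$ at $x=\psi$. Let $\pi'$ agree with $\sigma$ on $[0,\psi)$, and set $\pi'(\psi)=\ell$.

If $\ell=\psi$, then $\pi'=\sigma$. If $\ell<\psi$, replacing $\sigma$ by $\pi'$ only makes the action $u=\psi$ more expensive, and $\pi'$ never takes that action. In both cases $\pi'$ is a best response to itself at every state. ∎
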